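# Participation in Federated Learning With Differential Privacy: How Many Clients Does the Stackelberg Server Recruit?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang et al. model federated learning (FL) with differential privacy (DP) as a Stackelberg game. The server selects clients and rewards them through a Tullock contest, the clients choose uncapped batch sizes, and the server minimizes its payment plus a convergence bound. We ask how many clients participate in an exact equilibrium of this game. If the clients share one privacy budget, the answer is at most five, whatever their number, costs, non-IID degrees and response times, and whatever the discrimination rule. Four can be necessary, and whether five can is left open. If the privacy budgets differ by a factor of at most $\kappa$, the worst-case number is $\Theta(\kappa)$. For bounded $\kappa$, the exact equilibrium can therefore be found by solving a number of cubic equations polynomial in the numbers of candidates and rounds. The proofs delete a random client from the contest so that the remaining data shares are nearly preserved in expectation.**

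***Index Terms*—Federated learning, differential privacy, Stackelberg game, Tullock contest, client selection.**

## I. Introduction

Clients in FL spend resources on training and expose information about their data. A server must pay them for the former and accept DP noise because of the latter. Huang, Wu, Sun, Ma and Chen [1] combine these two concerns in a Stackelberg game. The server announces a client set, a number of global iterations and a reward. The clients then compete for the reward with their batch sizes, and a discrimination rule discounts the pay of clients with skewed data or strong privacy demands.

In [1], computing the exact equilibrium is regarded as too expensive. Since a larger selected set buys more data per unit of reward, the algorithm proposed there invites every client who meets a response time threshold. With $K$ candidates, the approximation factor proved for it is at least $K$. The size of the exact solution seems not to have been examined. In this article, we ask: *how many clients does an optimal server recruit?*

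Each participant adds its own noise, which favors small sets. Three obstacles prevent an immediate answer. First, removing a client weakens competition and raises the price of data. Second, the removal changes every other client's share, and may shift weight to expensive or skewed data. Third, the non-IID loss is convex in the shares. Even a random removal that preserves all shares on average can therefore increase it.

Our results concern the model of [1], restated in Section II.

- *A mixture property of Tullock contests:* The equilibrium share vector of $n$ participants is a convex combination of the equilibrium share vectors of their $m$-client subsets, for every $2\le m\le n$.
- *At most five clients under a common privacy budget:* This holds for every optimal strategy and every discrimination rule, and four clients can be necessary. If the non-IID degrees are also equal, the exact maximum is three.
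- *Linear growth in privacy heterogeneity:* If the ratio of the largest to the smallest budget is $\kappa$, fewer than $6\sqrt3\,\kappa+2$ clients participate. For every integer $\kappa\ge6$, some instances require more than $0.3\kappa$.
- *Exact computation:* For bounded $\kappa$, only polynomially many client sets need to be examined.

Section II gives the model and Section III the upper bounds. Section IV discusses the cost model, and Section V proves the lower bounds. Section VI reviews related work and Section VII concludes. The remaining proofs are in the Appendix.

## II. System Model

### A. Clients and Their Utilities

Each client $k\in\{1,\dots,K\}$ has a non-IID degree $\lambda_k\ge0$, a privacy budget $\epsilon_k>0$, a unit data cost $s_k>0$, a response time $t_k>0$ and a reward discount $\theta_k>0$. The discrimination rule of [1] is

$$\theta_k=\Big(1-\frac{\lambda_k^2}{\lambda_{\max}^2}\Big)\Big(1-\big(1-\frac{\epsilon_k}{\epsilon_{\max}}\big)^2\Big).\tag{1}$$

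Our upper bounds allow arbitrary positive discounts, while our lower bounds use (1). We write $\kappa=\max_k\epsilon_k/\min_k\epsilon_k$.

The server selects at least two clients and posts a reward $R>0$ per iteration. Each selected client chooses a real batch size $B_k\ge0$, with no upper limit. Its utility is $\theta_kRB_k/B-s_kB_k$, where $B=\sum_jB_j$.

Put $L_k=s_k/\theta_k$. By [1, Theorem 3], the client game has a unique Nash equilibrium. Its set $S$ of participants has at least two members and does not depend on $R$. Moreover,

$$P(S):=\frac{\sum_{k\in S}L_k}{|S|-1},\qquad B=\frac R{P(S)},\qquad p^S_k:=\frac{B_k}B=1-\frac{L_k}{P(S)}>0\quad(k\in S).\tag{2}$$

We call $P(S)$ the *price* and $p^S$ the *share vector*, with $p^S_k=0$ outside $S$.

*Definition 1:* A set $S$ with $|S|\ge2$ is a *cohort* if $L_k<P(S)$ for all $k\in S$.

Every set of participants is a cohort. Conversely, if the server selects a cohort, the profile (2) satisfies every member's first-order condition, so all members participate. The server may therefore optimize over cohorts.

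### B. Server's Cost

For a cohort $S$, define

$$A(S)=\sum_{k\in S}\epsilon_k^{-2},\qquad \Lambda(S)=\sum_kp_k^S\lambda_k,\qquad \Theta(S)=\sum_kp_k^S\theta_k.$$

With $T$ global iterations, the cost in [1, (15)–(16)] takes the form

$$\mathcal C(S,T,R)=c_0+\underbrace{c_1\frac{A(S)P(S)^2}{R^2}}_{\text{privacy}}+\underbrace{c_2\frac{|S|P(S)}R}_{\text{sampling}}+\underbrace{c_3\Lambda(S)^2}_{\text{non-IID}}+\underbrace{c_4R\,\Theta(S)}_{\text{payment}}.\tag{3}$$

The coefficients depend on $T$, on the learning task and on the server's valuations, but not on $S$ or $R$. We treat them as part of the instance, and assume only that $c_0,c_3\ge0$ and $c_1,c_2,c_4>0$.

### C. Stackelberg Equilibrium

A strategy $(S,T,R)$ is feasible if $T$ is a positive integer and $T\max_{k\in S}t_k$ is at most the time budget $D_{total}$. We assume that a feasible strategy exists. Then (3) has a minimizer, and the minimizers are the server's Stackelberg equilibrium strategies. We call their cohorts *optimal*. Shrinking a cohort keeps $T$ feasible, so $T$ stays fixed in all our comparisons.

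## III. Number of Participants at Equilibrium

Following backward induction, we first study how the clients react to a removal, and then turn to the server.

### A. Stage II: Removing Clients From the Contest

Fix a cohort $S$ of size $n\ge3$. Write $p=p^S$, $q=n-2$ and $S-j=S\setminus\{j\}$. For $j\in S$, set

$$\ell_j=\frac{1-p_j}{n-1},\qquad x_j=\frac{\ell_j}{p_j},\qquad h_j=\frac{p_j}{1-\ell_j}=\frac1{1+qx_j}.$$

Then $\ell$ is a probability vector on $S$. Let $\mathbf e_j$ denote the $j$th unit vector.

*Lemma 1:* Each $S-j$ is a cohort, and

$$P(S-j)=\Big(1+\frac{p_j}q\Big)P(S),\qquad p^{S-j}=p+h_j(\ell-\mathbf e_j).$$

Deleting client $j$ with probability proportional to $\ell_j/h_j$ thus leaves the expected shares unchanged. This step can be repeated.

*Theorem 1:* For every cohort $S$ and every $2\le m\le|S|$, there is a random cohort $U\subseteq S$ of size $m$ with

$$\mathbb E\,p^U=p^S\qquad\text{and}\qquad P(U)<\frac m{m-1}P(S).$$

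Appendix A proves Lemma 1 and Theorem 1.

The variance of $p^U$ increases the non-IID term. Our main technical result removes this increase by deleting the most skewed client more often. The distortion of the other shares is small enough to be paid for by the noise saved.

*Theorem 2:* Let $S$ be a cohort of size $n\ge6$. There are a random client $J\in S$ and a number $X\ge1$ with the following properties, where $\Pi=\mathbb E[P(S-J)^2]/P(S)^2$.

- *Property 1:* $\mathbb E\,p_k^{S-J}\le Xp_k^S$ for every $k$.
- *Property 2:* $\mathbb E\,\Lambda(S-J)^2\le\Lambda(S)^2$. Also, $\mathbb E\sum_kp_k^{S-J}f(\lambda_k)\le\sum_kp_k^Sf(\lambda_k)$ for every nondecreasing $f$.
- *Property 3:* $X^2\Pi<n/(n-1)$. If $n\ge7$, then also $X^2\Pi\le\exp\big(4/((n-2)^2+1)\big)$.

The proof is in Appendix B.

### B. Stage I: Size of an Optimal Cohort

*1) Common Privacy Budget:* Suppose that the server deletes $J$ and lowers the reward to $R/X$. Property 1 controls the payment, Property 2 the non-IID term, and Property 3 the two noise terms.

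*Theorem 3:* If all clients have the same privacy budget, every optimal cohort has at most five members. If their non-IID degrees are also equal, it has at most three.

The proof is in Appendix C.

*Remark 1:* Theorem 3 holds however much the server values accuracy. It also shows that inviting everyone is costly. On $K$ identical clients with unit cost $s$, Algorithm 3 of [1] retains all $K$. Its sampling and payment terms then sum to at least $2\sqrt{c_2c_4sK}$. The optimal cost is the same for all $K\ge3$. With the other parameters fixed, that algorithm therefore loses a factor $\Omega(\sqrt K)$.

*2) Heterogeneous Privacy Budgets:* When one participant contributes most of the privacy noise, additional competitors are cheap. The next theorem limits this effect.

*Theorem 4:* For arbitrary privacy budgets, every optimal cohort $S$ satisfies

$$A(S)\le27\max_{k\in S}\epsilon_k^{-2}\qquad\text{and}\qquad|S|<\min\{4\kappa^2+4,\ 6\sqrt3\,\kappa+2\}.\tag{4}$$

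Moreover, some strategy with at most three participants costs at most $3^{2/3}<2.09$ times the optimum.

The proof is in Appendix D.

*Remark 2:* The first inequality in (4) says that the total privacy noise is always comparable to that of a single participant. The second applies, for example, to the high quality group simulated in [1], whose budgets lie in $[75,100]$. An exact equilibrium for that group has at most eleven participants, however many candidates there are.

*3) Exact Computation:* For fixed $S$ and $T$, the cost is convex in $R$. As in [1, Proposition 1], its minimizer is the positive root of

$$c_4\Theta(S)R^3-c_2|S|P(S)R-2c_1A(S)P(S)^2=0.\tag{5}$$

Let $T_{\max}=\lfloor D_{total}/\min_kt_k\rfloor$. Theorems 3 and 4 immediately give the following.

*Corollary 1:* Let $N=5$ if $\kappa=1$, and $N=\lfloor6\sqrt3\,\kappa+2\rfloor$ otherwise. Solve (5) for every cohort of size at most $N$ and every feasible $T$, and keep the cheapest strategy. This finds an exact Stackelberg equilibrium using $O(K^NT_{\max})$ cubic equations.

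## IV. Discussion on the Cost Model

*Other noise calibrations:* In [1, Section IV], an improved Gaussian mechanism replaces $\epsilon_k^{-2}$ by $\epsilon_k^{-1}$. Our upper bounds then hold with the same replacement and with $\sqrt\kappa$ in place of $\kappa$. A composition theorem that changes only the dependence of $c_1$ on $T$ does not affect them.

*The unsimplified convergence bound:* The non-IID term in [1, (14)] is a nonnegative combination of $\sum_kp_k\lambda_k^2$, $\Lambda(S)$ and $\Lambda(S)^2$. Property 2 controls all three. Theorem 3 and the bound $4\kappa^2+4$ therefore hold for that version too, with the same proofs.

*What would justify a large federation:* Our theorems concern the cost (3), which is built from an upper bound on the training loss. They do not say that five clients train a good model. Two features of the model matter. One is that each client can supply unlimited data. The other is that $\Lambda$ averages the norms of the gradient biases, so biases never cancel.

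To see the role of the second feature, take otherwise identical clients with bias vectors $v_k=\mathbf e_k-\mathbf 1/K$, and replace $\Lambda(S)^2$ by $\|\sum_kp_k^Sv_k\|^2$. On a cohort of size $m$, this equals $1/m-1/K$. For fixed $T$ and large $c_3$, the server then recruits all $K$ clients.

## V. Lower Bound Instances

*Theorem 5:* Under rule (1), there are instances of the following kinds.

1. The clients are identical, and every optimal cohort has three members.
2. The privacy budgets are equal, and every optimal cohort has four members.
3. The budget ratio is any given integer $\kappa\ge6$, and every optimal cohort has more than $0.3\kappa$ members.

The rest of this section proves the theorem.

### A. Common Settings

Let $\lambda_{\max}=\epsilon_{\max}=1$ and $t_k=D_{total}$, which forces $T=1$. We prescribe $L_k$ by setting $s_k=L_k\theta_k$. Each client is either *clean*, with $\lambda_k=0$, or *skewed*, with $\lambda_k=\lambda<1$.

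We evaluate costs in the limit $\lambda\to1$ and $c_2\to0$, in which skewed clients have discount zero. For a cohort containing a clean client, $\min_R\mathcal C-c_0$ tends to

$$\gamma\big(A(S)P(S)^2\Theta(S)^2\big)^{1/3}+c_3\Lambda(S)^2,\qquad\gamma=3(c_1c_4^2/4)^{1/3}.\tag{6}$$

There are finitely many cohorts. Strict comparisons in the limit therefore persist for $\lambda$ close to one and small $c_2>0$.

### B. Common Privacy Budget

Take three clean clients and one skewed client, all with $\epsilon_k=L_k=1$. Let $\gamma=1$ and $c_3=4$. For a cohort of size $m$ with $k$ clean members, (6) equals

$$\Big(\frac{mk^2}{(m-1)^2}\Big)^{1/3}+4\Big(1-\frac km\Big)^2.$$

**Table I: Limiting Costs of All Cohorts**

| (clean, skewed) | (1, 1) | (2, 0) | (3, 0) | (2, 1) | (3, 1) |
|---|---|---|---|---|---|
| Cost | 2.260 | 2.000 | 1.890 | 1.887 | **1.837** |

By Table I, the full set is the unique optimum, which proves item 2. Without the skewed candidate, the triple beats every pair, which proves item 1.

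### C. Heterogeneous Privacy Budgets

Take one clean client with $\epsilon_0=1/\kappa$ and $L_0=1/2$, and $\kappa$ skewed clients with $\epsilon_k=L_k=1$. Let $c_3=1$. A cohort without the clean client has limiting cost at least $1$.

The clean client and $k\ge1$ others form a cohort. In the limit,

$$A=\kappa^2+k,\qquad P=1+\frac1{2k},\qquad P\Theta=\frac{\theta_0}2\Big(1+\frac1k\Big),\qquad\Lambda=\frac1{2+1/k}.$$

We can therefore choose $\gamma$ so that (6) becomes

$$F(k)=\frac23\Big(1+\frac k{\kappa^2}\Big)^{1/3}\Big(1+\frac1k\Big)^{2/3}+\Big(2+\frac1k\Big)^{-2}.$$

On $[0,1]$, concavity gives $(1+y)^{2/3}\ge1+0.587y$, and convexity gives $(2+y)^{-2}\ge(1-y)/4$. Hence

$$F(k)>\frac{11}{12}+\frac{0.14}k.$$

Convexity also gives $(2+y)^{-2}\le1/4-y/5$ on $[0,1/4]$. For $\kappa\ge6$, it follows that

$$F(\kappa)\le\frac{11}{12}+\frac7{15\kappa}<1.$$

The full set thus strictly beats every cohort without the clean client, and every cohort with $k\le0.3\kappa$. This proves item 3. ∎

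## VI. Related Work

*Client Selection in FL With DP:* The game, the equilibrium formula (2) and the cubic (5) are from [1]. Xie et al. reuse its approximate selection procedure in a framework with malicious clients [2]. Xu et al. optimize sampling probabilities under different convergence bounds. They find that every client receives positive probability when budgets are given [3], whereas privacy-sensitive clients may be excluded when privacy must be bought [4]. The statistical cost of splitting a fixed sample among more private clients is also known; see, e.g., [5]. To our knowledge, these works give no bound on the number of participants that is independent of the candidate pool.

*Number of Contestants:* That very few contestants can be optimal is a classical theme in the literature following Tullock [6]. The closest result we know is due to Fullerton and McAfee [7]. With a fixed cost per entrant and a condition on the sequence of effort costs, they show that two contestants procure a given total effort most cheaply. Two are also optimal in the models of Che and Gale [8] and of Fu and Lu [9]. In contrast, exclusion does not raise total effort in a lottery contest with a fixed prize [10], and optimal shortlists in rank-order contests can grow linearly with the pool [11].

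Our designer also cares about who supplies the effort, through both the discounts and a convex loss. We impose no condition on the costs, and Table I shows that neither two nor three contestants suffice.

*Unbiased Deletion:* Removing one item at a time while keeping a solution unbiased is the idea behind reverse iterative volume sampling for regression [12]. Theorem 1 is an analogue for contest equilibria, with different deletion probabilities. We have not found it or Theorem 2 in the literature.

## VII. Conclusion

In the Stackelberg game of [1], the number of participants is bounded in terms of privacy heterogeneity alone. It is at most five under a common budget, and $\Theta(\kappa)$ in the worst case under a budget ratio $\kappa$. For a common budget, we have determined the maximum only up to the choice between four and five. We conjecture that it is four. It would also be useful to know how the optimal size grows when datasets are finite or gradient biases can cancel.

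## Appendix

### A. Proofs of Lemma 1 and Theorem 1

Since $p_j+(n-1)\ell_j=1$, we have

$$1-\ell_j=p_j+q\ell_j=\frac{q+p_j}{n-1},\qquad1-h_j=\frac{q\ell_j}{1-\ell_j},\qquad\ell_jh_j=\frac{p_j(1-h_j)}q.\tag{7}$$

By (2), $L_j=(1-p_j)P(S)$. Hence

$$qP(S-j)=(n-1)P(S)-L_j=(q+p_j)P(S).$$

The price rises, so $S-j$ is a cohort. For $k\in S-j$,

$$p_k^{S-j}=1-\frac{q(1-p_k)}{q+p_j}=p_k+\frac{p_j(1-p_k)}{q+p_j}=p_k+h_j\ell_k.$$

In coordinate $j$, we have $p_j+h_j(\ell_j-1)=0$. This proves Lemma 1.

For a probability vector $\omega$ on $S$, define a random client $J$ by

$$\Pr[J=j]=\frac{\omega_j}{h_jW},\qquad W=\sum_j\frac{\omega_j}{h_j}=1+q\sum_j\omega_jx_j.$$

Write $\Lambda=\Lambda(S)$, and put

$$\bar\lambda=\sum_j\ell_j\lambda_j,\qquad u_j=\lambda_j-\bar\lambda,\qquad Q_j=\Big(1+\frac{p_j}q\Big)\Big(2+\frac{p_j}q\Big).$$

Lemma 1 gives $\Lambda(S-j)=\Lambda-h_ju_j$. Together with (7), it also gives $P(S-j)^2/P(S)^2=1+h_jQ_j/(n-1)$. Therefore

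$$\mathbb E\,p^{S-J}=p+\frac{\ell-\omega}W,\tag{8}$$

$$\Pi=\frac{\mathbb E\,P(S-J)^2}{P(S)^2}=1+\frac{\sum_j\omega_jQ_j}{(n-1)W},\tag{9}$$

$$\mathbb E\,\Lambda(S-J)^2-\Lambda^2=\frac1W\sum_j\omega_j(h_ju_j^2-2\Lambda u_j).\tag{10}$$

With $\omega=\ell$, (8) shows that the expected shares are preserved. Repeat this deletion, recomputing $\ell$ each time, until $m$ clients remain. The resulting cohort $U$ has $\mathbb E\,p^U=p^S$. Each of its members has $L_k<P(S)$, so $P(U)<mP(S)/(m-1)$. ∎

### B. Proof of Theorem 2

*Step 1: The deletion probabilities.* Put $H=q+3/4$. The function $b\mapsto\sum_j\ell_j\max\{1,x_j/b\}$ is continuous on $(0,\infty)$ and falls from $\infty$ to $1$. Choose $b$ at which it equals $H$, and set

$$\mu_j=\min\{\ell_j,bp_j\}.$$

Then

$$\sum_j\frac{\ell_j^2}{\mu_j}=H,\qquad\sum_j(\ell_j-\mu_j)x_j=b(H-1),\qquad bH\ge\sum_j\frac{\ell_j^2}{p_j}\ge1.\tag{11}$$

The last inequality is Cauchy–Schwarz.

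If all $\lambda_j$ in $S$ are equal, take $\omega=\ell$. Otherwise, rescale them so that their maximum is $\lambda_i=1$, and define

$$d_j=1-\lambda_j,\qquad\bar d=1-\bar\lambda,\qquad\sigma=\frac{p_i}\Lambda,\qquad z=\frac{\bar d}{1-\ell_i},\qquad\tau=\frac{\sigma(1-\ell_i)}2.$$

Here $\sigma,z\in(0,1]$ and $u_j=\bar d-d_j$. Let

$$\xi=\frac{h_i\bar d^{\,2}}{2\Lambda}=\tau z^2,\qquad\mathcal D=\{j:d_j>\xi\}.$$

Note that $\xi\le\tau<1/2$, that $\xi\le\bar d/2$, and that $i\notin\mathcal D$. Obtain $\omega$ from $\ell$ by moving mass $\mu_j$ from each $j\in\mathcal D$ to $i$.

In both cases, $\omega_j\ge\ell_j-\mu_j\ge0$ and $\ell_j-\omega_j\le bp_j$. By (8), Property 1 holds with

$$X=1+b/W.$$

Mass moves only to a client of maximum non-IID degree, so (8) also gives the second part of Property 2.

*Step 2: The squared non-IID degree.* The first part of Property 2 is trivial when the degrees are equal. Otherwise, put

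$$G=\sum_{j\in\mathcal D}\mu_j(d_j-\xi),\qquad V_+=\sum_{u_j>0}\ell_jh_ju_j^2,\qquad V_-=\sum_{u_j<0}(\ell_j-\mu_j)h_ju_j^2.$$

Every $j$ with $u_j<0$ belongs to $\mathcal D$. Also, $\sum_j\omega_ju_j=\sum_{\mathcal D}\mu_jd_j$ and $h_iu_i^2=2\Lambda\xi$. The sum in (10) is therefore at most $V_++V_--2\Lambda G$. It suffices to prove

$$V_++V_-\le2\Lambda G.\tag{12}$$

Split $H=H_d+H_\lambda$, where

$$H_d=\sum_j\frac{\ell_j^2}{\mu_j}d_j,\qquad H_\lambda=\sum_j\frac{\ell_j^2}{\mu_j}\lambda_j.$$

We first bound $V_+$. If $u_j>0$, then $u_j\le\bar d\lambda_j$, and so $u_j^2\le\bar d^{\,2}\lambda_j$. By (7),

$$V_+\le\frac{\bar d^{\,2}}q\sum_jp_j(1-h_j)\lambda_j\le\frac{\bar d^{\,2}}q\Lambda(1-\sigma h_i).$$

Next,

$$\sum_{j\in\mathcal D}\ell_j(d_j-\xi)\ge\sum_{j\ne i}\ell_j(d_j-\xi)=\bar d(1-\tau z).$$

Cauchy–Schwarz and $d_j-\xi\le(1-\xi)d_j$ now give

$$\bar d^{\,2}(1-\tau z)^2\le G\sum_{j\in\mathcal D}\frac{\ell_j^2}{\mu_j}(d_j-\xi)\le G(1-\tau z^2)H_d.$$

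Since $(1-\tau z)^2-(1-\tau)(1-\tau z^2)=\tau(1-z)^2\ge0$, we obtain $\bar d^{\,2}\le GH_d/(1-\tau)$.

We next bound $V_-$. If $u_j<0$, then $\bar d<d_j\le1$. Hence

$$u_j^2=(d_j-\bar d)\cdot\frac{d_j-\bar d}{d_j-\xi}\cdot(d_j-\xi)\le\frac{\bar\lambda^2}{1-\tau}(d_j-\xi).$$

Moreover, $(\ell_j-\mu_j)h_j\le\mu_j/(bq)$. This is trivial if $\mu_j=\ell_j$, and follows from (7) if $\mu_j=bp_j$. Combining the two bounds,

$$V_++V_-\le\frac G{q(1-\tau)}\Big[\Lambda(1-\sigma h_i)H_d+\frac{\bar\lambda^2}b\Big].\tag{13}$$

*Case 1: $q\ell_i\ge3/4$.* Cauchy–Schwarz gives

$$\bar\lambda^2\le\Lambda\sum_j\frac{\ell_j^2\lambda_j}{p_j}\le\Lambda bH_\lambda.$$

The bracket in (13) is thus at most $\Lambda H$. Since $H\le q(1+\ell_i)\le2q(1-\tau)$, (12) follows.

*Case 2: $q\ell_i<3/4$.* Apply the same Cauchy–Schwarz inequality with $p_i$ replaced by $p_i(1-h_i)$. Because $\ell_i^2/(p_i(1-h_i))=\ell_i^2/p_i+\ell_i/q$, this gives

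$$\bar\lambda^2\le\Lambda(1-\sigma h_i)\Big(bH_\lambda+\frac{\ell_i}q\Big).$$

Using $1/b\le H$ in (13), we get

$$V_++V_-\le\Lambda G\cdot\frac{1-\sigma h_i}{1-\sigma(1-\ell_i)/2}\cdot\frac Hq\cdot\Big(1+\frac{\ell_i}q\Big).$$

The first fraction is monotone in $\sigma\in[0,1]$. By (7), it is at most $\max\{1,\,2q\ell_i/(1-\ell_i^2)\}$. As $q\ge4$, we have $\ell_i<3/16$. The product of the three factors is therefore at most

$$\frac{384}{247}\cdot\frac{19}{16}\cdot\frac{67}{64}<2.$$

This proves (12), and with it Property 2.

*Step 3: The price and the shares.* Let $r=\min_jx_j$. The vector $\omega-(\ell-\mu)$ is nonnegative, and its total mass is $\sum_j\mu_j\ge\min\{r,b\}$. By (11),

$$W\ge1+q\Big(q-\frac14\Big)b+qr\min\{r,b\}.\tag{14}$$

By (9) and the arithmetic–geometric mean (AM–GM) inequality,

$$X^2\Pi\le\Big(1+\frac\Delta3\Big)^3\le e^\Delta,\qquad\text{where }\Delta=\frac1W\Big(2b+\frac{\sum_j\omega_jQ_j}{n-1}\Big).$$

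*The case $n\ge7$.* Here $q\ge5$, and $Q_j/(n-1)\le(2q+1)/q^2$. By (14), the bound $\Delta\le4/(q^2+1)$ follows from

$$2q-3+\frac{2q+1}{q^2}\le b(2q^2-q-2).$$

The left side is at most $2q-2.56$. Since $b\ge1/(q+3/4)$, the right side is at least $2q-2.5-1/(8q+6)$, which is larger. Hence

$$\Delta\le\frac4{q^2+1}\le\frac2{2q+3}<\ln\frac{q+2}{q+1}.$$

The middle inequality is equivalent to $(q-5)(q+1)\ge0$. This proves Property 3 for $n\ge7$.

*The case $n=6$.* Since $(17/16)^3<6/5$, it suffices to show $\Delta\le3/16$. We have $p_j=1/(1+5x_j)\le1/(1+5r)$ and $Q_j\le2+13p_j/16$. By (14), it is enough that

$$13b+12r\min\{r,b\}\ge3.4+\frac{2.6}{1+5r}.\tag{15}$$

Take $j$ with $x_j=r$, and apply Cauchy–Schwarz to the other clients in (11). This gives

$$\frac{19}4b\ge\frac{\ell_j^2}{p_j}+\frac{(1-\ell_j)^2}{1-p_j}=\frac{3+r+1/r}5.$$

Multiply (15) by $95/4$. Since $(1+5r)(1+\frac4{5r})\ge9$, the right side becomes at most $87.62+5.49/r$.

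If $b\le r$, the left side becomes at least

$$(13+12r)(3+r+1/r)\ge51+49r+13/r.$$

This suffices, because $49r+7.51/r>38>36.62$ by AM–GM.

If $b>r$, we use $r^2\ge r/2-1/16$. The left side becomes at least

$$13(3+r+1/r)+285r^2\ge21.18+155.5r+13/r.$$

This suffices, because $155.5r+7.51/r>68>66.44$ by AM–GM. Thus (15) holds. ∎

### C. Proof of Theorem 3

Let $(S,T,R)$ be optimal with $n=|S|\ge6$, and allow arbitrary budgets for the moment. Take $J$ and $X$ from Theorem 2, and consider the feasible random strategy $(S-J,T,R/X)$. We compare its expected cost with (3), term by term.

- The payment does not increase, by Property 1.
- The non-IID term does not increase, by Property 2.
- The sampling term is multiplied by at most $(1-1/n)X^2\Pi<1$. Here we use $X\ge1$, $P(S-J)\ge P(S)$ and Property 3.
- The privacy term is multiplied by at most $(1-\delta)X^2\Pi$, where $\delta=\min_{k\in S}\epsilon_k^{-2}/A(S)$.

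The expected cost cannot be below the optimum. The privacy term must therefore increase, so

$$(1-\delta)X^2\Pi>1.\tag{16}$$

With a common budget, $\delta=1/n$, and (16) contradicts Property 3. Hence $n\le5$.

Now suppose that the non-IID degrees are also equal and that $n\ge4$. Delete a random client using $\omega=\ell$, and keep $R$. The non-IID term is unchanged, and by (8) so is the expected payment. We have

$$W=1+q\sum_j\frac{\ell_j^2}{p_j}\ge n-1,\qquad Q_j\le2+\frac74p_j,\qquad\sum_j\ell_jp_j=\frac{1-\sum_jp_j^2}{n-1}\le\frac1n.$$

Thus $\sum_j\ell_jQ_j<3\le n-1$, and (9) gives $\Pi<n/(n-1)$. Both noise terms strictly decrease in expectation, which contradicts optimality. ∎

### D. Proof of Theorem 4

We begin with an elementary fact. Let $Y,Z\ge0$ be random variables on a finite space, with means $y>0$ and $z$. Then some outcome satisfies

$$Y+Z^2\le2y+z^2.\tag{17}$$

Indeed, put $v=\sqrt{2y+z^2}$. Some outcome has

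$$Y+vZ\le y+vz\le y+\frac{v^2+z^2}2=v^2.$$

For this outcome $Z\le v$, and so $Y+Z^2\le Y+vZ\le v^2$.

Let $(S,T,R)$ be optimal. All claims are trivial if $n=|S|\le3$, so assume $n>3$. Take the random triple $U$ of Theorem 1, and give it the reward $\beta R$ for some $\beta>0$. Apply (17) to $Y=c_4\beta R\,\Theta(U)$ and $Z=\sqrt{c_3}\,\Lambda(U)$. This yields a triple with

$$c_4\beta R\,\Theta(U)+c_3\Lambda(U)^2\le2\beta\,c_4R\,\Theta(S)+c_3\Lambda(S)^2,\qquad\frac{P(U)}{\beta R}<\frac3{2\beta}\cdot\frac{P(S)}R.\tag{18}$$

With $2\beta=3^{2/3}$, (18) shows that the cost grows by a factor of at most $3^{2/3}$. This proves the last claim of the theorem.

With $\beta=1/2$, the sum of the payment and the non-IID term does not increase. The privacy term is multiplied by less than $9A(U)/A(S)$, and the sampling term by less than $9/n$. Suppose that $A(S)>27\max_{k\in S}\epsilon_k^{-2}$. Then $n>27$, and both factors are below one, which contradicts optimality. This proves the first inequality in (4).

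The second inequality is trivial for $n\le6$. For $n\ge7$, (16) and Property 3 give $\delta<4/(n-2)^2$. On the other hand,

$$\frac1\delta=\frac{A(S)}{\min_{k\in S}\epsilon_k^{-2}}\le\min\{n,27\}\,\kappa^2.$$

Hence $(n-2)^2<4\min\{n,27\}\,\kappa^2$. This gives both $n<4\kappa^2+4$ and $n<6\sqrt3\,\kappa+2$. ∎
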